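# Convergence of the Halpern extragradient method for all admissible parameters characterizes CAT(0) spaces

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Ali, Harbau and Alasan proved that, in a complete CAT(0) space, a Halpern extragradient method converges strongly to a common solution of pseudo-monotone equilibrium problems and fixed point problems. We prove a converse. In an arbitrary geodesic space, consider problems with a compact convex constraint set, where convexity of the bifunction is required only on that set. The method is well defined and converges to the nearest solution of every such problem, for the full range of step sizes and variable weights allowed in the CAT(0) theorem, if and only if the space is CAT(0). Failure is always detected by one monotone bifunction on a segment together with one strict contraction. No assumption is made on completeness, local compactness, dimension or convexity of the metric.

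2020 *Mathematics Subject Classification.* 47H09, 47J25, 53C23.

*Key words and phrases.* CAT(0) space, equilibrium problem, extragradient method, Halpern iteration, Radon plane.

## 1. INTRODUCTION

A *geodesic* in a metric space $(X,d)$ is an isometric map $\gamma:[0,\ell]\to X$, and its image is a *segment*. The space is *geodesic* if any two points $x,y$ are the ends of a segment $[x,y]$. We write $tx\oplus(1-t)y$ for the point of such a segment at distance $(1-t)d(x,y)$ from $x$. A geodesic space is CAT(0) exactly when
$$t\mapsto d^2(x,\gamma(t))-t^2\quad\text{is convex} \tag{1.1}$$
for every point $x$ and every geodesic $\gamma$ (see [2, 4]).

For $C\subset X$ and $f:X\times X\to\mathbb R$, let $EP(f,C)$ be the set of $q\in C$ with $f(q,y)\ge0$ for all $y\in C$. Let $F(T)$ be the fixed point set of a mapping $T$.

Quoc, Muu and Nguyen [16] adapted the extragradient method to equilibrium problems, and Saejung [17] carried Halpern's iteration [6] to CAT(0) spaces. Khatibzadeh and Mohebbi [10] combined the two methods there. Ali, Harbau and Alasan [1] then treated finitely many bifunctions and nonexpansive mappings. For one of each, their scheme is
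$$\begin{cases}
z_n=\operatorname{argmin}_{y\in C}\{f(x_n,y)+\frac1{2\lambda_n}d^2(x_n,y)\},\\
y_n=\operatorname{argmin}_{y\in C}\{f(z_n,y)+\frac1{2\lambda_n}d^2(x_n,y)\},\\
w_n=\alpha_ny_n\oplus(1-\alpha_n)Tx_n,\\
x_{n+1}=\beta_nu\oplus(1-\beta_n)w_n,
\end{cases}\tag{1.2}$$
with $u,x_1\in X$. They showed that in a complete CAT(0) space it converges to the point of $EP(f,C)\cap F(T)$ nearest to $u$.

This line of work raises the question of how far beyond Hilbert space the theorem extends. Parts of it do survive outside CAT(0) spaces. Halpern's iteration converges in small spherical caps [15]. Nearest point projections are nonexpansive in strictly convex Radon planes, the two-dimensional exceptions to the Kakutani–Phelps characterization of Hilbert space [8, 12, 14].

The closest converse results concern projections. Kristály and Repovš [11] characterized nonpositive curvature of Riemannian manifolds in terms of them. Kell [9] proved that a complete, uniformly convex Busemann space $X$ is CAT(0) if projections in $X\times\mathbb R$ are nonexpansive. There Busemann convexity excludes spherical caps, and the extra factor excludes Radon planes. Characterizations by four-point inequalities are given in [3, 5].

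In this paper we show that the convergence theorem itself forces a geodesic space to be CAT(0), with no such hypothesis and no extra factor (Theorem 3.9). The theorem is understood with its full range of parameters, for the problems of Definition 2.1, in which $f(x,\cdot)$ need only be convex on $C$. In proper Busemann spaces the counterexamples can be taken with $C=X$ and $f(x,\cdot)$ convex everywhere (Corollary 3.11).

The proof has three stages. Convergence first yields an inequality for thin, almost isosceles triangles. An extremal argument then shows that angles defined by first variation are symmetric. A second extremal argument passes from thin triangles to all triangles.

## 2. PRELIMINARIES

Throughout, $X$ is a geodesic space. A set $C$ is *convex* if any two of its points are joined by a segment in $C$.

**Definition 2.1.** A problem $(C,f,T)$ is *admissible* if $C$ is compact and convex, $T:X\to X$ is nonexpansive, $\Omega=EP(f,C)\cap F(T)\neq\emptyset$, and the following hold for all $x,y,z\in X$.

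$A_1$: $f(x,x)=0$, and $f(x,\cdot)$ is convex along geodesics in $C$.

$A_2$: $f$ is continuous.

$A_3$: $f(x,y)+f(y,z)\ge f(x,z)-d_1d^2(x,y)-d_2d^2(y,z)$, with constants $d_1,d_2>0$.

$A_4$: $f(x,y)\ge0$ implies $f(y,x)\le0$.

On the compact set $C$, condition $A_2$ implies the $\Delta$-upper semicontinuity used in [1]. The *admissible parameters* are those of [1]:

$C1$: $\beta_n\in(0,1)$, $\beta_n\to0$ and $\sum\beta_n=\infty$.

$C2$: $\alpha_n\in[\nu,1-\nu]$ for some $\nu\in(0,\frac12)$.

$C3$: $0<\inf\lambda_n\le\sup\lambda_n<\min\{\frac1{2d_1},\frac1{2d_2}\}$.

We call (1.2) *well defined* if its minimization problems have unique solutions.

**Definition 2.2.** In a *test problem*, $C$ is the image of a geodesic $\gamma$,
$$f(x,y)=(kU(x)+a)(U(y)-U(x)),\qquad U=d(\cdot,\gamma(0)),\quad 0\le k<1,\quad a\in\mathbb R, \tag{2.1}$$
and $T$ is a strict contraction with bounded range that has a fixed point $q\in EP(f,C)$.

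For this bifunction, $f(x,y)+f(y,x)=-k(U(x)-U(y))^2$ and
$$f(x,y)+f(y,z)-f(x,z)=k(U(y)-U(x))(U(z)-U(y)).$$
So $f$ is monotone, and the problem is admissible with $d_1=d_2=(1+k)/4$ and $\Omega=\{q\}$. The choice $\lambda_n=1$ satisfies $C3$.

**Definition 2.3.** The *profile* of a point $x$ along a geodesic $\gamma:[0,\ell]\to X$ is the pair $(\ell,L)$, where $L(t)=d(x,\gamma(t))$. We always write $h=L^2/2$. A pair $(\ell,L)$ is a *limit profile* if there are profiles $(\ell_n,L_n)$, in rescaled copies of $X$, with $\ell_n\to\ell$ and $L_n(t\ell_n)\to L(t\ell)$ uniformly for $t\in[0,1]$.

We use ultralimits of metric spaces as in [4, Chapter I.5], and the following lemma.

**Lemma 2.4.** ([18]) *Suppose that $s_n\ge0$, that $s_{n+1}\le(1-\beta_n)s_n+\beta_nt_n$, that $C1$ holds and that $\limsup t_n\le0$. Then $s_n\to0$.*

## 3. MAIN RESULTS

The first lemma is essentially the theorem of [1]. We include its short proof in the present setting.

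**Lemma 3.1.** *If $X$ is CAT(0), then for admissible problems and parameters, (1.2) is well defined and converges to the point of $\Omega$ nearest to $u$.*

*Proof.* If $\varphi$ is convex and continuous on $C$, then by (1.1) the function $\varphi+d^2(x,\cdot)/2\lambda$ has a unique minimizer $y$ on $C$, and
$$2\lambda(\varphi(y)-\varphi(p))\le d^2(x,p)-d^2(x,y)-d^2(y,p)\qquad(p\in C).\tag{3.1}$$
Let $q$ be a point of the compact set $\Omega$ nearest to $u$. Add (3.1) for $z_n$ with $p=y_n$ to (3.1) for $y_n$ with $p=q$. By $A_3$ and $f(z_n,q)\le0$,
$$d^2(y_n,q)\le d^2(x_n,q)-(1-2d_1\lambda_n)d^2(x_n,z_n)-(1-2d_2\lambda_n)d^2(z_n,y_n).$$
Put $s_n=d^2(x_n,q)$ and $e_n=d^2(x_n,z_n)+d^2(z_n,y_n)+d^2(y_n,Tx_n)$. Two applications of (1.1) give $s_{n+1}\le(1-\beta_n)s_n+\beta_nt_n$, where for some $\delta>0$
$$t_n=d^2(u,q)-(1-\beta_n)\big(d^2(u,w_n)+\delta e_n/\beta_n\big).$$
Along any subsequence with $t_n\ge0$ we have $e_n\to0$. Along a further subsequence, $x_n,z_n,y_n,Tx_n,w_n$ all tend to one point $p\in C$. By continuity and (3.1), $p\in\Omega$, so $d(u,p)\ge d(u,q)$. Hence $\limsup t_n\le0$, and Lemma 2.4 applies. □

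**Lemma 3.2.** *Suppose that (1.2) is well defined and converges to $q$ for every test problem, all admissible parameters and all $u,x_1$. Then every profile has the following properties.*

(H1) *The function $h$ is strictly convex.*

(H2) *If $t_0$ minimizes $L$, then $\ell-t_0\le L(\ell)$.*

(H3) *If $0<c<\ell$ and $h'(\ell-)<c<L(0)+h'(0+)$, then $\ell\le c+L(c)$.*

*Proof.* Take $\lambda_n=1$ throughout. Let $k=0$, and let $T$ be constant with value the appropriate end of $C$. Then $h(t)+at$ has a unique minimizer for every $a$. So the convex envelope of $h$ has no affine piece, and therefore equals $h$. This is (H1).

Now fix $f$ as in (2.1), and let $G:X\to C$ be the map $x_n\mapsto y_n$. It is single valued by (H1), hence continuous by compactness of $C$. We claim that
$$d(Gx,q)\le d(x,q)\qquad(x\in X,\ q\in EP(f,C)).\tag{3.2}$$
Suppose that $d(Gx,q)>r:=d(x,q)$. Since $Gq=q$, we have $r>0$. Choose $\vartheta<1$ with $\vartheta d(Gx,q)>r$, and a geodesic $\xi$ from $q$ to $x$. Define
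$$Tp=\xi(\min\{r,\vartheta d(q,p)\}).$$
This gives a test problem. Moreover $T\equiv x$ on the open set $V=\{p:\vartheta d(q,p)>r\}$, which contains $Gx$.

Choose $\delta\in(0,r/2)$ so that the $\delta$-neighbourhood of $G(B(x,\delta))$ lies in $V$. Let $R$ be the diameter of $C\cup\xi([0,r])$, and choose $\nu\in(0,\frac12)$ with $3\nu R<\delta$. Set $u=x_1=x$ and $\beta_n=\nu/n$. Set $\alpha_n=1-\nu$ for odd $n$ and $\alpha_n=\nu$ for even $n$. Then $x_{n+1}$ is within $3\nu R$ of $Gx_n$ for odd $n$, and within $3\nu R$ of $Tx_n$ for even $n$. By induction, odd iterates lie in $B(x,\delta)$ and even iterates lie in $V$. So $x_n\not\to q$, and this contradiction proves (3.2).

For $f=0$, inequality (3.2) gives (H2). For (H3), take $a=-kc$ and $q=\gamma(c)$. If $k$ is close to $1$, then $k(L(0)-c)+h'(0+)>0$, so the first minimizer is $\gamma(0)$. Also $h'(\ell-)<kc$, so $Gx=\gamma(\ell)$. Now (3.2) reads $\ell-c\le L(c)$. □

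**In Lemmas 3.3–3.8 we assume (H1)–(H3).** Geodesics are then unique. Indeed, if $x,y$ had two midpoints, a point between these would be strictly closer to both $x$ and $y$.

**Lemma 3.3.** *There is an absolute constant $K$ such that every profile with $r=L(0)>0$ satisfies*
$$1+L'(0+)\le KL(\ell)/r,\tag{3.3}$$
*and every profile or limit profile with $r=L(0)>0$ satisfies*
$$0<c<\min\{r/2,\ r+h'(0+)\}\ \text{ and }\ \ell>r+KcL(\ell)/r\quad\Longrightarrow\quad h'(\ell-)\ge c.\tag{3.4}$$

*Proof.* Put $w=L(\ell)$, so that $|\ell-r|\le w$. For (3.3) we may assume that $w/r$ is positive and small. Move $x$ a distance $6w$ towards $\gamma(0)$, and let $\tilde L$ be the new profile. Then $\tilde L(0)=r-6w$ and $\tilde h'(\ell-)\le\tilde L(\ell)\le7w$. For $c=8w$, convexity of $\tilde h$ gives
$$c+\tilde L(c)\le r-2w+O(w^2/r)<\ell.$$
By (H3), $8w\ge(r-6w)(1+\tilde L'(0+))$. Also $L\le\tilde L+6w$ with equality at $0$, so $L'(0+)\le\tilde L'(0+)$. This proves (3.3).

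Apply (3.3) on the subintervals $[t,\ell]$ and integrate over $[0,c]$, where $L\ge r/2$. We get $c+L(c)\le r+2Kcw/r$. After doubling $K$, (H3) gives (3.4) for profiles.

A failure of (3.4) consists of strict inequalities. For a limit profile they persist on a slightly shorter interval whose ends are points of differentiability of $h$. At such points the derivatives of the approximating convex functions converge. So (3.4) would also fail for a profile. □

**Lemma 3.4.** *Let $N$ be a norm on $\mathbb R^2$. Suppose that for all $p\ne p'$ there is a limit profile with*
$$L(0)=N(p),\quad L(\ell)=N(p'),\quad \ell\ge N(p'-p),\quad L(t\ell)\ge N((1-t)p+tp')\ \ (0\le t\le1).\tag{3.5}$$
*Then $N$ is Euclidean.*

*Proof.* Write $N'(p;e)$ for the one-sided directional derivative. We first show that, for nonzero $p,e$,
$$N'(p;e)\ge0\quad\Longrightarrow\quad N'(e;p)\ge0.\tag{3.6}$$
Suppose $N'(p;e)>0$, and take $p'=p+se$ with $s>0$. Then $0$ is the only minimizer of $L$ in (3.5). Passing to the limit in (H2) gives $sN(e)\le\ell\le N(p+se)$. Replacing $e$ by $e+\varepsilon p$ and letting $\varepsilon\downarrow0$ extends this to the case $N'(p;e)=0$. Letting $s\to\infty$ gives (3.6).

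Let $x,y$ be unit vectors with $w=N(x-y)$ small, and suppose that $N$ has a differential $J_x$ at $x$. Suppose also that $c=1-J_x(y)$ is positive; note that $c\le w$. Put
$$\delta=2Kcw,\qquad \bar y=(1+\delta)y,\qquad v=\bar y-x.$$
Then $\delta<c$ and $N(v)\le2w$. Use (3.5) with $p=-x$ and $p'=v$. Comparing derivatives at the two ends gives
$$h'(0+)\ge c-1,\qquad \ell h'(\ell-)\le-N(v)N'(v;-\bar y).$$
Since $\ell\ge1+\delta$, applying (3.4) to numbers increasing to $c$ gives $h'(\ell-)\ge c$.

We have $J_x(v)<0$ and $N(\bar y)>1$. So $N$ attains its minimum on the line through $x$ and $\bar y$ at a point $m=\bar y-\tau v$ with $0<\tau<1$. By (3.6), $N'(v;-m)\ge0$, and hence $N'(v;-\bar y)\ge-\tau N(v)$. Therefore
$$1-J_x(y)\le\tau N(v)^2\le4w^2.\tag{3.7}$$
The bound $4w^2$ is trivial when $c=0$.

If $N$ is also differentiable at $y$, this bound shows that $J_x-J_y$ is $O(w^2)$ on both $x$ and $x-y$. The vectors $x$ and $(x-y)/w$ are uniformly independent for small $w$, so $J_x-J_y=O(w)$. Thus $N$ is $C^{1,1}$ near the unit circle.

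Parametrize the unit circle by $N$-arclength as $x(t)$, with period $2P$. Then $x'$ is Lipschitz. By (3.6), $J_{x'}(x)=0$. Differentiating $N(x')=1$ gives $J_{x'}(x'')=0$. Hence $x''=-\kappa x$ almost everywhere, with $\kappa\ge0$.

At a point where $\kappa>0$, take $x=x(t)$ and $y=x(t+\varepsilon)$. Then $c=\kappa\varepsilon^2/2+o(\varepsilon^2)$, $\delta=O(\varepsilon^3)$ and $N(v)\sim\varepsilon$. Uniformly for $s\in[0,1]$,
$$x+sv=\big(1-\tfrac12\kappa s(1-s)\varepsilon^2\big)\,x(t+s\varepsilon)+o(\varepsilon^2).$$
So $\tau\to\frac12$, and (3.7) gives $\kappa\le1$.

On $[0,P]$ the curve $x'$ runs along the unit circle from $x'(0)$ to $-x'(0)$. Its length $\int_0^P\kappa$ is therefore at least $P$. Hence $\kappa=1$ almost everywhere, and the unit circle is an ellipse. □

For $B,Z\neq A$, let $\sigma_A(B,Z)=-L'(0+)$, where $L$ is the profile of $Z$ along the geodesic from $A$ to $B$. In Euclidean space this is the cosine of the angle at $A$. By (H1),
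$$\sigma_A(B,Z)\ge\frac{d^2(A,Z)-d^2(B,Z)}{2d(A,B)d(A,Z)},\tag{3.8}$$
and the right side tends to the left side as $B$ slides to $A$. By the triangle inequality, sliding $Z$ towards $A$ does not increase $\sigma_A(B,Z)$.

The next lemma establishes the commutativity property of Ohta and Pálfia [13]. The use of affine functions to produce a normed space is in the spirit of [5, 7].

**Lemma 3.5.** *We have $\sigma_A(B,Z)=\sigma_A(Z,B)$. In particular, this number depends only on the germs of the two geodesics at $A$.*

*Proof.* Suppose that $M=\sup(\sigma_A(Z,B)-\sigma_A(B,Z))>0$.

**Step 1: an almost extremal triple.** Fix a small $\varepsilon>0$ and a triple whose difference exceeds $M-\varepsilon$. Slide $Z$ towards $A$ until this remains true with $\sigma_A(Z,B)$ replaced by its lower bound from (3.8). That bound is continuous in $A$, and $\sigma_A(B,Z)$ is right continuous as $A$ moves towards $B$. We may therefore move $A$ to an interior point of the segment at which the profile of $Z$ is differentiable.

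Put $s=\sigma_A(B,Z)$ and $s'=\sigma_A(Z,B)$, so that $M-\varepsilon<s'-s\le M$. Choose $B^-$ on the original segment, behind $A$, so close to $A$ that
$$d(B^-,Z)-d(A,Z)\le(s+\varepsilon)d(A,B^-),\qquad d(A,B^-)\le\varepsilon d(A,Z).\tag{3.9}$$
We have $\sigma_A(B^-,Z)=-s$. The definition of $M$ and the triangle inequality give
$$-s'-\varepsilon\le\sigma_A(Z,B^-)\le-s'.$$

Let $\varphi_1,\varphi_1^*,\varphi_2,\varphi_2^*$ be the distances to $B^-,B,Z,A$ respectively. Choose a positive $\tau\le\varepsilon\min\{d(A,B),d(A,B^-)\}$ so small that the following holds. At distance $\theta\le2\tau$ from $A$ along $[A,Z]$, the increments of $\varphi_1$ and $\varphi_1^*$ are $(s'+O(\varepsilon))\theta$ and $(-s'+O(\varepsilon))\theta$.

Let $o\in[A,Z]$ be at distance $\tau$ from $A$, and put $\rho=\sqrt\varepsilon\,\tau$. Let $P\in[o,Z]$ and $R\in[o,B^-]$ be at distance $\rho$ from $o$. By (3.9) and convexity of $\varphi_2^2$ on $[o,B^-]$,
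$$\varphi_2(R)-\varphi_2(o)\le(s+O(\varepsilon))\rho.\tag{3.10}$$
For $p\in[o,R]$, (3.8) gives $\sigma_p(A,B^-)\ge s'-O(\sqrt\varepsilon)$. So $\sigma_p(B^-,A)\ge s-O(\sqrt\varepsilon)$ by the definition of $M$. Integrating,
$$\varphi_2^*(R)-\varphi_2^*(o)\le(-s+O(\sqrt\varepsilon))\rho.\tag{3.11}$$
The sum $\varphi_2+\varphi_2^*$ is minimal at $o$ and $P$. The sum $\varphi_1+\varphi_1^*$ is within $O(\sqrt\varepsilon)\rho$ of its minimum at $o$ and $P$. The same holds at $R$, because this sum does not increase along $[o,B^-]$.

**Step 2: an affine map.** Let $\varepsilon\to0$ and take an ultralimit of the pointed spaces $(X,d/\rho,o)$. We keep the names $o,P,R,s,s'$, and now $s'-s=M$. Any two points are joined by a *limit segment*, that is, an ultralimit of segments. Squared distance functions are convex along limit segments, and their profiles are limit profiles.

Let $\psi_i$ be the limit of $(\varphi_i-\varphi_i(o))/\rho$, and define $\psi_i^*$ likewise. These functions are $1$-Lipschitz. They are convex along limit segments: since $\varphi_i(o)/\rho\to\infty$, the function $\psi_i$ is also the limit of $(\varphi_i^2-\varphi_i(o)^2)/(2\rho\varphi_i(o))$, and similarly for $\psi_i^*$. Moreover $\psi_i+\psi_i^*\ge0$. Hence
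$$Y=\{\psi_1+\psi_1^*=\psi_2+\psi_2^*=0\}$$
contains all limit segments between its points, and $\pi=(\psi_1,\psi_2)$ is affine along them. By Step 1, including (3.10) and (3.11), the points $o,P,R$ lie in $Y$, and
$$\pi(o)=0,\qquad\pi(P)=(s',-1),\qquad\pi(R)=(-1,s).$$
The last two vectors are independent, because $s\ne s'$ and $|s|,|s'|\le1$.

**Step 3: a normed plane.** For $x\in Y$ and $r>0$, put
$$\Gamma_x(r)=r^{-1}\big(\pi(Y\cap\bar B(x,r))-\pi(x)\big)\subset[-1,1]^2.$$
These sets are convex and increase as $r\downarrow0$. Let $\Gamma_x$ be the closure of their union. It is the closed convex hull of $0$ and the vectors $(\pi(p)-\pi(x))/d(x,p)$ with $p\in Y\setminus\{x\}$. So it is lower semicontinuous in $x$.

Choose $x_j\in Y\cap B(o,1/j)$ such that the area of $\Gamma_{x_j}$ is within $1/j$ of its supremum over this open ball. Along a subsequence, $\Gamma_{x_j}\to\Gamma$ in the Hausdorff distance. The set $\Gamma$ contains $0$, $\pi(P)$ and $\pi(R)$, so it has interior points.

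Choose $r_j>0$ so small that

- $\bar B(x_j,r_j)\subset B(o,1/j)$;
- $\Gamma_{x_j}$ lies in the $1/j$-neighbourhood of $\Gamma_{x_j}(r_j)$;
- $\Gamma_{x_j}$ lies in the $1/j$-neighbourhood of $\Gamma_p$ for every $p\in Y\cap\bar B(x_j,r_j)$.

For any $p_j\in Y\cap\bar B(x_j,r_j)$, each limit of $\Gamma_{p_j}$ contains $\Gamma$ and has no larger area. Hence $\Gamma_{p_j}\to\Gamma$.

Every $v\in\Gamma$ is a limit of vectors $(\pi(p_j)-\pi(x_j))/r_j$ with such $p_j$. Their negatives lie in $\Gamma_{p_j}$, so $-v\in\Gamma$. Thus $\Gamma$ is the unit ball of a norm $N$. By approximating $v/N(v)$ and shortening the segment, we can also arrange that $d(x_j,p_j)\le N(v)r_j$.

Choose $p_j$ and $p_j'$ in this way for distinct $v,v'\in\Gamma$. Consider the profiles of $x_j$ along limit segments from $p_j$ to $p'_j$, rescaled by $1/r_j$. A subsequence converges. Since $\pi$ is affine and $\Gamma_{x_j},\Gamma_{p_j}\to\Gamma$, the limit satisfies (3.5) for $v,v'$. By scaling and Lemma 3.4, $N$ comes from an inner product.

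The vectors $a_1=(1,-s)$ and $a_2=(-s',1)$ lie in $\Gamma\subset[-1,1]^2$. So the $i$th coordinate functional has norm at most $1$ and takes the value $1$ at $a_i$. It must therefore be $\langle a_i,\cdot\rangle$. This gives $-s=\langle a_1,a_2\rangle=-s'$, a contradiction. □

For geodesics $\xi,\eta$ starting at a common point $o$, write
$$D(s,t)=d(\xi(s),\eta(t)),\qquad Q(s,t)=D^2(s,t)-(s-t)^2,\qquad W(t)=D(t,t).$$
For $b\in[0,1]$, let $(M_b)$ be the following property. For every $o$, all $0<t_0<t_1$ and every $\varepsilon>0$, all pairs of geodesics from $o$ with $W(t_1)$ sufficiently small satisfy
$$W(t_0)\le(1+\varepsilon)(t_0/t_1)^bW(t_1).$$
The next proof is a variational form of Alexandrov's development of a curve.

**Lemma 3.6.** *The function $Q$ is nondecreasing in each variable. If $(M_b)$ holds for every $b\in(0,1)$, then $X$ is CAT(0).*

*Proof.* By Lemma 3.5, the left derivative of $D^2$ in $t$ is
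$$\partial_t^-D^2=2D\,\sigma_{\eta(t)}(o,\xi(s))=2D\,\sigma_{\eta(t)}(\xi(s),o),\tag{3.12}$$
read as $0$ when $D=0$. So (3.8) gives
$$\partial_t^-Q\ge-(t-s)^2/t,\tag{3.13}$$
and likewise in the other variable. Hence $W^2(t)-W^2(s)\ge-2(t-s)^3/s$ for $0<s<t$. By subdivision $W$ is nondecreasing, so $(M_0)$ holds.

Assume $(M_b)$. Let $\gamma:[0,\ell]\to X$ be a geodesic avoiding $o$, and put $r=d(o,\gamma)$. Let $\psi$ be smooth, positive on $(0,\ell)$ and zero at the ends. For small $\tau>0$, put $\rho=r-\tau\psi$. Let $p(\theta)\in[o,\gamma(\theta)]$ be the point at distance $\rho(\theta)$ from $o$.

Fix $\theta\in(0,\ell)$ and $\rho(\theta)<t_0<t_1<r(\theta)$. Consider the geodesics from $o$ to $\gamma(\theta)$ and $\gamma(\theta+\varepsilon)$. By (3.13) and monotonicity of $W$,
$$Q(\rho(\theta),\rho(\theta+\varepsilon))\le W^2(t_0)+O(|\varepsilon|^3),$$
$$W^2(t_1)\le\varepsilon^2-(r(\theta+\varepsilon)-r(\theta))^2+O(|\varepsilon|^3),$$
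locally uniformly in $\theta$. So $p$ is locally Lipschitz on $(0,\ell)$. Apply $(M_b)$, and let $t_0\downarrow\rho(\theta)$ and $t_1\uparrow r(\theta)$. The squared speed of $p$ is then at most $\rho'^2+(\rho/r)^{2b}(1-r'^2)$ almost everywhere.

Since $p$ joins the ends of $\gamma$, the Cauchy–Schwarz inequality gives
$$\ell\le\int_0^\ell\Big(\rho'^2+(\rho/r)^{2b}(1-r'^2)\Big).$$
Equality holds at $\tau=0$. Differentiating there, we obtain
$$r''\ge b(1-r'^2)/r\tag{3.14}$$
in the sense of distributions.

With $b=0$, this shows that distance functions are convex along geodesics; geodesics through $o$ are trivial. Then (3.12) gives $\partial_t^-D^2\ge2(t-s)$, which is the first assertion. If $b$ can tend to $1$, then (3.14) gives $(r^2)''\ge2$, which is (1.1). □

**Lemma 3.7.** *There is an absolute constant $K_0$ such that any two geodesics from $o$ satisfy*
$$\kappa:=1-\sigma_o(\xi(t),\eta(t))\le\frac{W^2(t)}{2t^2}+K_0\frac{W^3(t)}{t^3}.$$

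*Proof.* By Lemma 3.5, $\kappa$ does not depend on $t$. Below, $K_1,K_2,K_3$ and a small $\kappa_0>0$ are absolute constants. If $\kappa>\kappa_0$, then $W(t)/t\ge\kappa_0/K$ by (3.3). In that case both the lemma and (3.16) below are immediate.

Let $0<\kappa\le\kappa_0$, and put $g=3K\kappa^{3/2}$ and $s=(1-g)t$. If $W(t)\le2\sqrt\kappa\,t$, then $D(s,t)\le3\sqrt\kappa\,t$, so $t-s\ge K\kappa D(s,t)$. Apply (3.4) to $\xi(s)$ and $\eta|_{[0,t]}$, with $c\uparrow\kappa s$. We obtain
$$W(t)\le2\sqrt\kappa\,t\quad\Longrightarrow\quad\partial_t^-D^2(s,t)\ge2\kappa s.\tag{3.15}$$

**Step 1: a rough bound.** Put $\Phi(t)=Q((1-g)t,t)\le W^2(t)$. If $W(t)>2\sqrt\kappa\,t$, then $\Phi(t)\ge W^2(t)-2gtW(t)\ge\kappa t^2$. Elsewhere, (3.15) and monotonicity of $Q$ give $\Phi'(t)\ge2\kappa s-2gt\ge\kappa t$ almost everywhere. Since $\Phi(0)=0$, it follows that $\Phi(t)\ge\kappa t^2/2$. So for all pairs of geodesics from any point,
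$$\kappa\le K_1W^2(t)/t^2.\tag{3.16}$$

**Step 2: a Lipschitz estimate.** Let $y\ne o$ and $0<d(y,x)\le d(y,x')$. Put $\bar\kappa=1-\sigma_y(x,x')$. Let $x_\theta\in[y,x]$ and $x'_\theta\in[y,x']$ be at distance $\theta$ from $y$. Monotonicity of $Q$ for geodesics from $x'$ gives
$$d^2(x_\theta,x'_\theta)\le2\theta^2+2\theta\big(d(x_\theta,x')-d(y,x')\big)=2\bar\kappa\theta^2+o(\theta^2).$$
Using (3.16) and monotonicity of $Q$ for geodesics from $y$, we get
$$|\sigma_y(x,o)-\sigma_y(x',o)|\le\sqrt{2\bar\kappa}\le\sqrt{2K_1}\,d(x,x')/d(y,x).$$
Thus $x\mapsto d(y,x)\sigma_y(x,o)$ is Lipschitz with an absolute constant. By (3.12), $\partial_t^-D^2$ is $K_2$-Lipschitz in the first variable.

**Step 3: the sharp bound.** Suppose that $W(t)\le2\sqrt\kappa\,t$. By (3.15) and Step 2, both left partial derivatives of $D^2$ at $(t,t)$ are at least $2\kappa t(1-K_3\sqrt\kappa)$. Step 2 also shows that their sum is the left derivative of $W^2$. Arguing as in Step 1, we obtain
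$$W^2(t)\ge2\kappa t^2(1-K_3\sqrt\kappa)\quad\text{for all }t.$$
Together with (3.16), this proves the lemma. □

**Lemma 3.8.** *Property $(M_b)$ holds for every $b\in(0,1)$.*

*Proof.* Fix $o$ and $0<t_0<t_1$. Define
$$\Theta=\lim_{\delta\downarrow0}\ \sup\ (t/t_0)^b\,W(t_0)/W(t).$$
The supremum is over $t\in[t_0,t_1]$ and pairs of geodesics from $o$ with $0<W(t)\le\delta$, and it is $0$ if there are none. Since $W$ is nondecreasing, $\Theta$ is finite. We must show that $\Theta\le1$.

Suppose that $\Theta>1$. Take pairs $\xi_n,\eta_n$ and levels $r_n\to r$ that realize $\Theta$ in the limit, with $\omega_n=W_n(r_n)\to0$. Necessarily $r>t_0$. Fix $0<\theta<r-t_0$, and put
$$\ell_n=D_n(r_n,r_n-\theta),\qquad q_n=\ell_n^2-\theta^2\le\omega_n^2.$$

*Upper bound for $q_n$.* For $0\le t<r_n-\theta$, consider the geodesics from $\eta_n(t)$ to $\xi_n(r_n)$ and to $\eta_n(r_n)$. By Lemma 3.6, their points at time $r_n-t$ are at most $\omega_n$ apart. Lemma 3.7 therefore gives, uniformly in $t$,
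$$1+\partial_t^+D_n(r_n,t)\le(1+o(1))\frac{\omega_n^2}{2(r_n-t)^2}.$$
Integrate over $[0,r_n-\theta]$ and multiply by $\ell_n+\theta$. The result is
$$q_n\le(1+o(1))(1-\theta/r)\,\omega_n^2.\tag{3.17}$$

*Lower bound for $q_n$.* Divide $[\eta_n(r_n-\theta),\xi_n(r_n)]$ into $m$ equal parts by points $p_0,\dots,p_m$. As $n\to\infty$, we have $d(o,p_i)\to\tau_i:=r-\theta+i\theta/m$. Put
$$\Delta_i=d(o,p_{i+1})-d(o,p_i),\qquad q_{n,i}=(\ell_n/m)^2-\Delta_i^2.$$
Since $\sum\Delta_i=\theta$, we have $\sum q_{n,i}\le q_n/m$.

By Lemma 3.6, for large $n$ the geodesics from $o$ to $p_i$ and $p_{i+1}$ are at most $\sqrt{q_{n,i}}$ apart at time $d(o,p_i)\in[t_0,t_1]$. By the definition of $\Theta$, their distance at time $t_0$ is at most $(\Theta+o(1))(t_0/\tau_i)^b\sqrt{q_{n,i}}$. These distances add up to at least
$$W_n(t_0)=(\Theta+o(1))(t_0/r)^b\omega_n.$$
The Cauchy–Schwarz inequality now gives
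$$\omega_n^2\le(1+o(1))\,q_n\cdot\frac1m\sum_{i=0}^{m-1}(r/\tau_i)^{2b}.$$
Combine this with (3.17), let $n\to\infty$, and then let $m\to\infty$. We find
$$1\le\Big(1-\frac\theta r\Big)\frac1\theta\int_{r-\theta}^r\Big(\frac r\tau\Big)^{2b}d\tau=1-(1-b)\frac\theta r+O(\theta^2).$$
This is false for small $\theta$. □

**Theorem 3.9.** *For a geodesic metric space $X$, the following are equivalent.*

(a) *$X$ is CAT(0).*

(b) *For every admissible problem, all parameters satisfying $C1$–$C3$ and all $u,x_1\in X$, scheme (1.2) is well defined and converges to a point of $EP(f,C)\cap F(T)$ nearest to $u$.*

(c) *For every test problem, all parameters satisfying $C1$–$C3$ and all $u,x_1\in X$, scheme (1.2) is well defined and converges to the unique common solution.*

*Proof.* Lemma 3.1 shows that (a) implies (b), and (c) is a special case of (b). If (c) holds, Lemma 3.2 gives (H1)–(H3). Lemmas 3.8 and 3.6 then give (a). □

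The geometric argument used only uniqueness of the minimizers and inequality (3.2). Together with the proof of Lemma 3.1, this gives a statement about a single step.

**Corollary 3.10.** *A geodesic space is CAT(0) if and only if, for every segment $C$ and every bifunction (2.1), the extragradient step $G$ with $\lambda=1$ is well defined and satisfies $d(Gx,q)\le d(x,q)$ for all $x\in X$ and $q\in EP(f,C)$.*

Recall that a geodesic space is *Busemann* if the distance between any two linearly parametrized geodesics is convex, and *proper* if its closed balls are compact. In such spaces the hypotheses of [1] can be kept globally.

**Corollary 3.11.** *Let $X$ be a proper Busemann space that is not CAT(0). Then there are*

- *a continuous monotone bifunction $f$ satisfying $A_3$, with every $f(x,\cdot)$ convex on $X$ and every $f(\cdot,y)$ $\Delta$-upper semicontinuous on $X$,*
- *a strict contraction $T$ with fixed point $q\in EP(f,X)$,*
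- *points $u,x_1$ and parameters satisfying $C1$–$C3$,*

*for which (1.2) with $C=X$ is not well defined or does not converge to $q$.*

*Proof.* Take a test problem $(S,f_0,T)$ and data for which (c) fails. All possible iterates lie in a bounded set $B\supset S$, because $S$ and $T(X)$ are bounded. Put
$$f(x,y)=f_0(x,y)+\Psi(y)-\Psi(x),\qquad\Psi=\Lambda\big(d(\cdot,\gamma(0))+d(\cdot,\gamma(\ell))+d(\cdot,S)\big).$$
Monotonicity and the constants in $A_3$ are unchanged. For $\Lambda\ge|a|$, the function $f(x,\cdot)$ is convex on $X$. In a proper space $\Delta$-convergent sequences converge, so continuity gives $\Delta$-upper semicontinuity.

The function $\Psi$ is constant on $S$, and exceeds that constant at $y$ by at least $\Lambda d(y,S)$. Let $x\in B$, and replace $y$ by a nearest point of $S$. This raises the other terms of either objective in (1.2) by at most a fixed multiple of $d(y,S)$. So for large $\Lambda$, the minimizers over $X$ are those of the test problem over $S$. For the same reason $q\in EP(f,X)$. The two schemes therefore coincide. □

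**Remark 3.12.** The converse uses step sizes arbitrarily close to the bound in $C3$, and weights $\alpha_n$ that vary with $n$. It does not exclude convergence theorems in other spaces with smaller steps or constant weights.

## 4. NUMERICAL EXAMPLE

**Example 4.1.** Give $\mathbb R^2$ the norm that equals the $\ell_{3/2}$ norm in the first and third quadrants and the $\ell_3$ norm in the other two. This is a strictly convex Radon plane [12], so its nearest point projections are nonexpansive. Take
$$\gamma(t)=(t,0),\qquad\ell=1.023,\qquad x=(1,\,0.09),\qquad q=(0.006,\,0).$$
Use (2.1) with $k=0.998$, $a=-0.006k$ and $\lambda=1$. Then $q\in EP(f,C)$.

We have $L(0)=1.027^{2/3}\approx1.01792$ and $h'(0)=-\sqrt{L(0)}\approx-1.00892$. Since $kL(0)+a>1.0098$, the first minimizer is $(0,0)$. Next,
$$h'(\ell)=\frac{0.023^2}{L(\ell)}\le\frac{0.023^2}{0.09}<0.0059<-a,$$
so $Gx=(1.023,0)$. Consequently
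$$d(Gx,q)=1.017,\qquad d(x,q)=(0.994^{3/2}+0.027)^{2/3}<1.012.$$
The extragradient step thus moves $x$ away from the solution $q$. The construction in Lemma 3.2, with $\vartheta=0.999$, gives a strict contraction and admissible parameters for which (1.2) alternates forever between neighbourhoods of $x$ and $Gx$ that stay away from $q$.
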